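\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[lemma]{Example}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ball}{Ball}

\title{The Exact Dimension of the Exceptional Set of Thompson Sampling\\ in Discounted Decision Processes}
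\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how large the set of true parameters can be at which Thompson sampling (TS) fails to learn a discounted Markov decision process. State and action spaces are Borel, the parameter ranges over a continuum, and no identifiability or recurrence is assumed. Call a parameter \emph{exceptional} if its expected residual regret does not vanish on average. For a regular model with $d$ parameters and $S$ states, we prove that the exceptional set has Hausdorff dimension at most $d-2/S$ when $dS>2$, and is empty otherwise. The bound is attained for all such $d$ and $S$. With infinitely many states, the exceptional set has prior probability zero but can have full dimension. If the current sample is kept with any fixed positive probability, the sharp bound becomes $d-2$, whatever the state space. The upper bounds rest on a tail estimate for the total cost of learning that is uniform over priors. The same estimate shows that in every compact model, of any dimension, an arbitrarily small atomic perturbation of the prior removes the exceptional set.
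\end{abstract}

\section{Introduction}

A decision-maker (DM) controls a discounted infinite-horizon Markov decision process (MDP) whose rewards and transitions depend on an unknown parameter $\theta$. Under Thompson sampling (TS) \cite{thompson}, the DM draws a parameter from the posterior in each period and applies the control that is optimal for the draw. Adelman, Keceli and Olivares Nadal \cite{ako} evaluate this policy by its \emph{residual regret}, the loss that can still be avoided from the current state onward. Its expectation vanishes exactly when the policy is asymptotically discount optimal (ADO) in the sense of \cite{schal,hl}. They prove exponential decay when the parameter space is finite, the densities are bounded below, and every state-control pair distinguishes the true parameter from all others. They leave other chain structures open, and note that a continuous parameter space is harder to analyze.

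Their last assumption excludes the main obstacle in adaptive control: a wrong parameter may prescribe controls under which it is never refuted \cite{bv}. We drop all three assumptions and ask at which true parameters TS learns to act optimally.

Existing guarantees fall into two groups. The first concerns a fixed true parameter and requires additional structure. The analyses in \cite{kim,bk} proceed through identification of the parameter. In \cite{gm}, the posterior probability of the optimal policy is assumed to stay bounded away from zero on typical trajectories. The closest result without identifiability is \cite{leike}, which proves asymptotic optimality for a countable class, where the truth is an atom of the prior, when each sample is followed for a growing horizon. The second group averages over the prior. It includes Bayesian regret bounds for episodic \cite{osband,goo} and continuing \cite{xu} problems, and the convergence theorem of \cite{ko}. Such statements leave a set of prior probability zero unexamined. It is also known that the regret of TS at a fixed parameter is sensitive to the prior \cite{ht,ll}, and can grow linearly for a time exponential in the dimension \cite{hb}.

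What lies in the null set is a classical question. In statistics, Doob's theorem \cite{doob} gives posterior consistency at almost every parameter, and Schwartz's theorem \cite{schwartz} removes the exceptions in regular models. In adaptive control, least-squares estimates converge for almost every system \cite{sternby,kumar}, but exceptions exist \cite{ntr}. To the best of our knowledge, the size of the corresponding set for TS has not been determined in the literature, even for bandits.

\subsection{Contributions}

\paragraph{We determine the largest possible dimension of the exceptional set.}
Consider a model that is Lipschitz in Hellinger distance on a $d$-dimensional cube, with a prior density bounded below. Let $\alpha$ be the probability of keeping the previous sample, so that $\alpha=0$ is the policy of \cite{ako}. Theorems~\ref{thm:upper} and~\ref{thm:sharp} give the following classification.

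\begin{center}
\begin{tabular}{llc}
\hline
\textbf{Sampling} & \textbf{Chain structure} & \textbf{Largest Hausdorff dimension}\\
\hline
$\alpha=0$ & transition densities bounded above and below & $d-2$\\
$\alpha=0$ & arbitrary, $S$ states & $d-2/S$\\
$\alpha=0$ & arbitrary, Borel state space & $d$\\
$0<\alpha<1$ & arbitrary, Borel state space & $d-2$\\
\hline
\end{tabular}
\end{center}

Each positive entry is attained with two controls and a uniform prior. When an entry is not positive, the exceptional set is empty. None of the entries depends on the discount factor. In the first row, the dimension bound holds for the larger set on which TS is not ADO.

\paragraph{We bound the cost of learning uniformly over priors.}
With $S$ states, the parameters at which the residual regret exceeds a given level in $N$ or more periods have prior probability $O(N^{-1/S})$ (Theorem~\ref{thm:tail}). This explains the table. Parameters within distance $n^{-1/2}$ behave alike for $n$ periods, so a failure at one point is a failure on a ball, and there is room for only $O(n^{d/2-1/S})$ such balls. The estimate also shows that TS is ADO at almost every parameter of any compact model.

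\paragraph{We show that a small change of prior removes the exceptional set.}
In any compact model, one can move an arbitrarily small amount of prior mass onto a countable set so that exact TS learns at every parameter (Theorem~\ref{thm:repair}). The number of periods with large expected residual regret can be made to grow as slowly as desired, uniformly in the parameter.

\subsection{Structure of the paper}

Section~\ref{sec:model} describes the model, Section~\ref{sec:regret} defines the exceptional sets, and Section~\ref{sec:ts} specifies TS. Section~\ref{sec:bounds} proves the tail estimates. Section~\ref{sec:dim} derives the dimension bounds and the matching examples, and Section~\ref{sec:repair} constructs priors without exceptional parameters.

\section{Model Setup}\label{sec:model}

We use the framework of \cite{ako}, with a compact parameter space and an optional side signal. Table~\ref{tab:notation} lists the main notation.

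\begin{table}[htbp]
\centering\small
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Meaning}\\
\hline
$\mathcal X,\ \mathcal U,\ \cP$ & State, control and parameter spaces\\
$S$ & Number of states, possibly infinite\\
$\beta,\ B$ & Discount factor in $(0,1)$, and $B=1/(1-\beta)$\\
$\rho^\gamma_{x,u}$ & Law of the one-period outcome under parameter $\gamma$\\
$\nu^\gamma,\ \mu^\gamma,\ g^\gamma$ & Optimal value function, optimal policy, and suboptimality gap\\
$\pi_t,\ \Theta_t,\ \alpha$ & Posterior, sample in use, and probability of keeping the sample\\
$\cR^\theta(t),\ G^\theta(t)$ & Expected residual regret and expected gap in period $t$\\
$\cE\subseteq\cE^*$ & Exceptional set, and set on which the policy is not ADO\\
\hline
\end{tabular}
\caption{Main notation.}\label{tab:notation}
\end{table}

\subsection{Markov Decision Process for Known $\theta$}

The spaces $\mathcal X$ and $\mathcal U$ are Borel, and the admissible pairs form a Borel set $\mathbb K\subseteq\mathcal X\times\mathcal U$. A pair $(x,u)\in\mathbb K$ produces an outcome $z=(r,o,y)$, consisting of a reward $r\in[0,1]$, a signal $o$ in a Borel space, and the next state $y$. Under parameter $\gamma$, the outcome has law $\rho^\gamma_{x,u}$. This law has a jointly Borel density $p^\gamma(z\mid x,u)$ with respect to a stochastic kernel that does not depend on $\gamma$.

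\begin{assumption}\label{as:bellman}
There are jointly Borel maps $\nu^\gamma(x)\in[0,B]$ and $\mu^\gamma(x)\in\mathcal U$ such that
\[
\nu^\gamma(x)=\max_{u:(x,u)\in\mathbb K}\int\bigl(r+\beta\nu^\gamma(y)\bigr)\,\rho^\gamma_{x,u}(dz),
\]
and the maximum is attained at $u=\mu^\gamma(x)$.
\end{assumption}

Let $\TV\in[0,1]$ denote total variation distance. The affinity of two laws with densities $p,p'$ is $\mathrm{aff}=\int\sqrt{pp'}$, and it satisfies $\TV^2+\mathrm{aff}^2\le1$. Define
\[
\Delta(\theta,\gamma)\coloneqq\sup_{\mathbb K}\TV(\rho^\theta_{x,u},\rho^\gamma_{x,u}),
\qquad
h(\theta,\gamma)^2\coloneqq\sup_{\mathbb K}\bigl(1-\mathrm{aff}(\rho^\theta_{x,u},\rho^\gamma_{x,u})\bigr).
\]

\begin{assumption}\label{as:compact}
The space $(\cP,\dist)$ is compact metric, and $\Delta(\theta,\gamma)\to0$ as $\gamma\to\theta$, for every $\theta$.
\end{assumption}

Assumptions~\ref{as:bellman} and~\ref{as:compact} are in force throughout, and every prior is taken to have full support. Absorbing regions, uninformative controls and parameter-dependent supports are all allowed.

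\subsection{Adaptive Learning with Sampling}

Fix an initial state $x_0$. The history $H_t$ records all samples, controls, outcomes and coin tosses of the DM before period $t$, and it ends with the state $X_t$. The DM chooses a sample $\Theta_t$ and a control $U_t$ from a Borel kernel given $H_t$, and then observes the outcome $z_t=(R_t,O_t,X_{t+1})$. Let $\cF_t$ be the information available just before $z_t$.

We write $\Pb^\theta$ and $\E^\theta$ for the law of the process and its expectation when the true parameter is $\theta$. The restriction of $\Pb^\theta$ to $\cF_t$ is $\Pb^\theta_t$. For a probability $m$ on $\cP$, put $\Pb^m\coloneqq\int\Pb^\theta m(d\theta)$. Because the DM's kernels do not depend on the true parameter, the likelihoods
\[
\cL^\gamma_t\coloneqq\prod_{s<t}p^\gamma(z_s\mid X_s,U_s)
\]
are densities of the laws $\Pb_t^\gamma$ with respect to a common measure.

\section{Metrics of Regret}\label{sec:regret}

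Following \cite{ako}, the expected residual regret in period $n$ is
\[
\cR^\theta(n)\coloneqq\E^\theta\Bigl[\nu^\theta(X_n)-\sum_{t\ge n}\beta^{t-n}R_t\Bigr].
\]

\begin{definition}
The \emph{exceptional set} $\cE$, and the larger set $\cE^*$ on which the policy is not ADO from $x_0$, are
\[
\cE\coloneqq\Bigl\{\theta:\ \limsup_{n}\frac1n\sum_{t<n}\cR^\theta(t)>0\Bigr\},
\qquad
\cE^*\coloneqq\Bigl\{\theta:\ \limsup_n\cR^\theta(n)>0\Bigr\}.
\]
\end{definition}

\subsection{Connection to TD Error}

The gap
\[
g^\gamma(x,u)\coloneqq\nu^\gamma(x)-\int\bigl(r+\beta\nu^\gamma(y)\bigr)\rho^\gamma_{x,u}(dz)\in[0,B]
\]
is the negative of the temporal-difference (TD) error. Let $G^\theta(t)\coloneqq\E^\theta g^\theta(X_t,U_t)$. Telescoping, as in \cite{hl,ako}, gives $\cR^\theta(n)=\sum_{k\ge0}\beta^kG^\theta(n+k)$. Hence $G^\theta\le\cR^\theta$ and, for all $\eps\ge0$,
\begin{equation}\label{eq:RG}
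\sum_{t<n}\bigl(\cR^\theta(t)-B\eps\bigr)_+\le B\sum_{t<n}\bigl(G^\theta(t)-\eps\bigr)_++B^3 .
\end{equation}
The sets $\cE$ and $\cE^*$ are therefore unchanged if $\cR^\theta$ is replaced by $G^\theta$. We define the \emph{cost of learning} to accuracy $\eps$ as
\[
M_\eps(\theta)\coloneqq\sum_{t\ge0}\bigl(G^\theta(t)-\eps\bigr)_+ .
\]

\subsection{Dependence on the True Parameter}

\begin{lemma}[Continuity]\label{lem:cont}
For every policy and all $\theta,\gamma\in\cP$, writing $\Delta=\Delta(\theta,\gamma)$ and $h=h(\theta,\gamma)$,
\begin{gather*}
|g^\theta-g^\gamma|\le2B^2\Delta,\qquad
\TV(\Pb^\theta_t,\Pb^\gamma_t)\le\min\{t\Delta,\sqrt{2t}\,h\},\\
|G^\theta(t)-G^\gamma(t)|\le\min\bigl\{(2B^2+Bt)\Delta,\ 5B^2\sqrt{t+1}\,h\bigr\}.
\end{gather*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
Since $r+\beta\nu^\gamma(y)\in[0,B]$, the Bellman equation gives $\|\nu^\theta-\nu^\gamma\|_\infty\le B^2\Delta$. Thus $|g^\theta-g^\gamma|\le(1+\beta)B^2\Delta+B\Delta=2B^2\Delta$. Coupling the two processes period by period gives the bound $t\Delta$. Integrating out one period at a time shows that $\mathrm{aff}(\Pb_t^\theta,\Pb_t^\gamma)\ge(1-h^2)^t$, which gives the bound $\sqrt{2t}\,h$. The last claim follows from these estimates and $\Delta\le\sqrt2\,h$.
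\end{proof}

\section{Thompson Sampling}\label{sec:ts}

\subsection{Posterior Update}

Starting from a prior $\pi_0$, the DM computes
\[
\pi_t(d\gamma)=\frac{\cL_t^\gamma\,\pi_0(d\gamma)}{\int\cL_t^{\gamma'}\,\pi_0(d\gamma')},
\]
with $\pi_t=\pi_0$ if the denominator is zero. That event is null under every $\Pb^\theta$. Indeed, it is null under $\Pb^m$ when $m$ is the prior conditioned on a ball around $\theta$, and $\Pb^m_t\to\Pb_t^\theta$ in total variation as the ball shrinks.

\subsection{Decision Rule}

\begin{definition}
Fix $\alpha\in[0,1)$ and draw $\Theta_0\sim\pi_0$. In each period $t\ge1$, TS tosses an independent coin. With probability $\alpha$ it keeps $\Theta_t=\Theta_{t-1}$, and otherwise it draws $\Theta_t\sim\pi_t$. It always applies $U_t=\mu^{\Theta_t}(X_t)$.
\end{definition}

The choice $\alpha=0$ gives the policy of \cite{ako}, and $\alpha=\beta$ gives that of \cite{xu} with a fixed discount factor.

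\begin{remark}
The case $S=1$ covers structured bandits. It also covers episodic posterior sampling \cite{osband}. There, a control $u\in\cP$ stands for running the optimal policy of $u$ for one episode, the signal is the trajectory, and the reward is the normalized return.
\end{remark}

\section{Expected Residual Regret Bounds}\label{sec:bounds}

In this section we show that a set of true parameters cannot resist learning for long unless its prior mass is small. We run TS with the prior $\pi_0$, but analyze it with the truth drawn from another distribution $m$. We then take $m$ to be concentrated on the parameters where TS performs badly.

Fix $\eps\in(0,1)$ and put
\[
\zeta\coloneqq\frac{\eps}{4B^2},\qquad
\delta\coloneqq\frac{(1-\alpha)\eps}{80B^3},\qquad
\ell\coloneqq\begin{cases}S,&S<\infty,\\ \lceil B/\zeta\rceil+1,&S=\infty,\end{cases}\qquad
K\coloneqq\begin{cases}\ell,&\alpha=0,\\ 1,&\alpha>0.\end{cases}
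\]
Partition $\cP$ into Borel cells $\bC_1,\dots,\bC_J$ of $\Delta$-diameter at most $\delta$, and choose $\gamma_j\in\bC_j$. Let $\bC_0$ be any Borel set of $\Delta$-diameter at most $\delta$, let $\gamma_0\in\bC_0$, and let $m$ be a probability concentrated on $\bC_0$. In this section, the positive constants $c$ and $C$ may change from line to line and may depend on the model, $\alpha$ and $\eps$. They never depend on $\pi_0$, $\bC_0$ or $m$.

For Borel $\bC\subseteq\cP$, define
\[
Z_t(\bC)\coloneqq\frac{\int_\bC\cL_t^\gamma\,\pi_0(d\gamma)}{\int\cL_t^\gamma\,m(d\gamma)},\qquad Z_t\coloneqq Z_t(\cP),
\]
so that $\pi_t(\bC)=Z_t(\bC)/Z_t$. Let $p_t^\bC$ be the average of $p^\gamma(\cdot\mid X_t,U_t)$ under $\pi_t(\cdot\mid\bC)$. Let $p_t^m$ be its average under the posterior obtained from $m$. Under $\Pb^m$, the outcome $z_t$ has density $p^m_t$ given $\cF_t$, and
\begin{equation}\label{eq:update}
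Z_{t+1}(\bC)=Z_t(\bC)\,p_t^\bC(z_t)/p_t^m(z_t),
\end{equation}
where zero is an absorbing value. In particular, $Z_t(\bC)$ is a nonnegative supermartingale. Statements that hold $\Pb^m$-a.s.\ also hold $\Pb^\theta$-a.s.\ for $m$-almost every $\theta$.

\subsection{Arbitrary Chain Structure}

Call a pair $(x,u)$ \emph{$j$-informative} if $\TV(\rho^{\gamma_0}_{x,u},\rho^{\gamma_j}_{x,u})>3\delta$, and call period $t$ $j$-informative if $(X_t,U_t)$ is. Let $N_j(t)$ count the $j$-informative periods before $t$. The first lemma adapts the square-root martingale of Walker \cite{walker}.

\begin{lemma}[Evidence against a cell]\label{lem:walker}
Let $W\coloneqq\max_{1\le j\le J}\sup_tZ_t(\bC_j)e^{\delta^2N_j(t)}$ and $a\coloneqq(2J/\eps)^2$. Then $\Pb^m(W>a)\le\eps/2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:walker}]
By convexity, $p_t^m$ is within $\delta$ of $\rho^{\gamma_0}_{X_t,U_t}$ in total variation, and $p_t^{\bC_j}$ is within $\delta$ of $\rho^{\gamma_j}_{X_t,U_t}$. In a $j$-informative period they are therefore at least $\delta$ apart, so their affinity is at most $e^{-\delta^2/2}$. By \eqref{eq:update}, the square root of $Z_t(\bC_j)e^{\delta^2N_j(t)}$ is a nonnegative supermartingale with initial value at most one. The maximal inequality and a union bound give $\Pb^m(W>a)\le J/\sqrt a$.
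\end{proof}

Given a constant $\Gamma\ge1$, call period $t$ \emph{typical} if the cell $\bC_j$, $j\ge1$, that contains $\Theta_t$ satisfies
\begin{equation}\label{eq:typical}
Z_t\le\Gamma e^{-\delta^2N_j(t)}\qquad\text{and}\qquad\max\{\alpha,\pi_t(\bC_j)\}\ge1/\Gamma .
\end{equation}

\begin{lemma}[Most periods are typical]\label{lem:typical}
There is a constant $\Gamma$, independent of $\pi_0$, $\bC_0$ and $m$, such that $\Pb^\theta(t\text{ is not typical},\,W\le a)\le3\eps$ for all $t$ and $m$-almost every $\theta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:typical}]
Let $\sigma\le t$ be the period in which $\Theta_t$ was drawn, let $\bC_j$ be its cell, and choose $k_0\ge1$ with $\alpha^{k_0}\le\eps$. The events $\{t-\sigma>k_0\}$ and $\{\pi_\sigma(\bC_j)<\eps/J\}$ each have probability at most $\eps$.

Next, $Z_{s+1}>Z_s/\delta$ requires $z_s\in\{p_s^m<\delta p_s^\cP\}$. This set has mass at most $\delta$ under $p_s^m$, and hence at most $2\delta$ under $\rho^\theta_{X_s,U_s}$ for $\theta\in\bC_0$. The later coins are independent of $H_{s+1}$. So such a jump occurs for some $s\in[\sigma,t)$ with probability at most $\sum_{s<t}2\delta\alpha^{t-s}\le\eps$.

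Outside these three events, and on $\{W\le a\}$,
\[
Z_t\le\delta^{-k_0}Z_\sigma\le\delta^{-k_0}\frac J\eps Z_\sigma(\bC_j)\le\delta^{-k_0}\frac{Ja}{\eps}\,e^{\delta^2k_0}e^{-\delta^2N_j(t)} .
\]
If $\alpha=0$, then $\sigma=t$ and $\pi_t(\bC_j)\ge\eps/J$. Thus \eqref{eq:typical} holds once $\Gamma$ is large enough.
\end{proof}

We fix this $\Gamma$ from now on. The next lemma is where the number of states enters. Suppose that one parameter values the current state more highly than another. If the DM follows the first and the two predict nearly the same outcome, discounting forces their disagreement to grow. It cannot grow $S$ times in a row.

To state this, let $(\bC,\gamma,\gamma')$ be either $(\bC_0,\gamma_0,\gamma_j)$ or $(\bC_j,\gamma_j,\gamma_0)$, and put $D\coloneqq\nu^\gamma-\nu^{\gamma'}$.

\begin{lemma}[Disagreement leads to information]\label{lem:climb}
If $\Theta_t\in\bC$ and period $t$ is not $j$-informative, then
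\begin{gather}
\beta\,\E^m[D(X_{t+1})\mid\cF_t]\ge D(X_t)+g^{\gamma'}(X_t,U_t)-\frac{\eps}{2B},\label{eq:drift}\\
\Pb^m\bigl(\pi_{t+1}(\bC)<\zeta\pi_t(\bC)/4\mid\cF_t\bigr)\le\zeta/2.\label{eq:retain}
\end{gather}
Moreover, on the event $\{\Theta_t\in\bC,\ D(X_t)\ge\eps\}$,
\begin{equation}\label{eq:reach}
\Pb^m\bigl(N_j(t+\ell)>N_j(t)\mid\cF_t\bigr)\ge c\max\{\alpha,\pi_t(\bC)\}^{\ell-1}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:climb}]
In a period that is not $j$-informative, $p_t^m$ is within $\delta$ of $\rho^{\gamma_0}_{X_t,U_t}$ and within $4\delta$ of $\rho^{\gamma_j}_{X_t,U_t}$. Subtracting the definitions of the two gaps gives
\[
\bigl|g^\gamma(X_t,U_t)-g^{\gamma'}(X_t,U_t)-D(X_t)+\beta\,\E^m[D(X_{t+1})\mid\cF_t]\bigr|\le5B\delta .
\]
The control $U_t$ is optimal for $\Theta_t\in\bC$, so $g^\gamma(X_t,U_t)\le2B^2\delta$ by Lemma~\ref{lem:cont}. Since $7B^2\delta\le\eps/(2B)$, this proves \eqref{eq:drift}.

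For \eqref{eq:retain}, we may assume $\pi_t(\bC)>0$. Then $\pi_{t+1}(\bC)/\pi_t(\bC)=p_t^\bC(z_t)/p_t^\cP(z_t)$. The set $\{p_t^\bC<\zeta p_t^\cP/4\}$ has mass at most $\zeta/4$ under $p^\bC_t$, and $\TV(p_t^\bC,p_t^m)\le5\delta\le\zeta/4$.

For \eqref{eq:reach}, consider a state $x$ with $D(x)\ge\eps$. Define its \emph{rank} as the largest $k$ for which there are states $x_1=x,x_2,\dots,x_k$ with $D(x_{i+1})\ge D(x_i)+\zeta$. These states are distinct and $D\le B$, so the rank is at most $\ell$. It is a monotone function of $D(x)$, and hence measurable. We show by induction on $k$ that if $\Theta_t\in\bC$, $D(X_t)\ge\eps$ and $X_t$ has rank at most $k$, then
\[
\Pb^m\bigl(N_j(t+k)>N_j(t)\mid\cF_t\bigr)\ge c_k\max\{\alpha,\pi_t(\bC)\}^{k-1}
\]
for some $c_k\in(0,1]$.

This is trivial if period $t$ is $j$-informative. Otherwise, \eqref{eq:drift} shows that $D(X_{t+1})-D(X_t)$ has conditional mean at least $\eps/(2B)=2B\zeta$. This increment is at most $B$, so it is at least $\zeta$ with probability at least $\zeta$. That is impossible for $k=1$, and we may take $c_1=1$.

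For $k>1$, we combine this with \eqref{eq:retain}. With probability at least $\zeta/2$, the next state has $D(X_{t+1})\ge\eps$ and rank at most $k-1$, and $\pi_{t+1}(\bC)\ge\zeta\pi_t(\bC)/4$. In that case $\Theta_{t+1}\in\bC$ with probability
\[
\alpha+(1-\alpha)\pi_{t+1}(\bC)\ge\max\{\alpha,\pi_{t+1}(\bC)\}\ge\tfrac\zeta4\max\{\alpha,\pi_t(\bC)\}.
\]
The claim follows with $c_k=(\zeta/2)(\zeta/4)^{k-1}c_{k-1}$.
\end{proof}

Call period $t$ a \emph{mistake} if $g^{\gamma_0}(X_t,U_t)>4\eps$. For $b\in(0,1]$, let $\mathcal Q_b$ be the set of typical periods that are mistakes and satisfy $Z_t(\bC_0)\ge b$.

\begin{lemma}[Counting mistakes]\label{lem:count}
We have $\E^m|\mathcal Q_b|\le Cb^{-K}$. For fixed $\pi_0$, $\bC_0$ and $m$, we also have $\E^m|\mathcal Q_b|=o(b^{-K})$ as $b\to0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Fix $j\ge1$. We count the periods $t\in\mathcal Q_b$ with $\Theta_t\in\bC_j$, according to the value $k=N_j(t)$. Let $T_k\le\infty$ be the $(k+1)$th $j$-informative period.

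\emph{Case 1: $\nu^{\gamma_0}(X_t)-\nu^{\gamma_j}(X_t)\ge\eps$.} In such a period the event
\[
\mathbf E_{t,k}\coloneqq\bigl\{N_j(t)=k,\ Z_t(\bC_0)\ge b,\ Z_t\le\Gamma e^{-\delta^2k},\ \nu^{\gamma_0}(X_t)-\nu^{\gamma_j}(X_t)\ge\eps\bigr\}
\]
occurs. This event is determined by $H_t$, before $\Theta_t$ is chosen, and on it $\pi_t(\bC_0)\ge be^{\delta^2k}/\Gamma$. The sample falls in $\bC_0$ with probability at least $(1-\alpha)\pi_t(\bC_0)$. Applying \eqref{eq:reach} with $\bC=\bC_0$ gives
\[
\Pb^m(t\le T_k<t+\ell\mid H_t)\ge c\,(be^{\delta^2k})^K\quad\text{on }\mathbf E_{t,k}.
\]
For any $t_0$, we have $\sum_{t\ge t_0}\Pb^m(t\le T_k<t+\ell)\le\ell\,\Pb^m(t_0\le T_k<\infty)$. The expected number of periods in this case is therefore at most
\[
t_0+Cb^{-K}\sum_{k\ge0}e^{-K\delta^2k}\,\Pb^m(t_0\le T_k<\infty).
\]
Taking $t_0=0$ gives the bound $Cb^{-K}$. The series does not depend on $b$, and it tends to zero as $t_0\to\infty$ by dominated convergence. This gives $o(b^{-K})$.

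\emph{Case 2: $\nu^{\gamma_0}(X_t)-\nu^{\gamma_j}(X_t)<\eps$.} If period $t$ is $j$-informative, then $T_k=t$. Otherwise, apply \eqref{eq:drift} with $\bC=\bC_j$ and $D=\nu^{\gamma_j}-\nu^{\gamma_0}$. Since the period is a mistake, $\E^m[D(X_{t+1})\mid\cF_t]\ge2\eps$. Hence $D(X_{t+1})\ge\eps$ with probability at least $\eps/B\ge\zeta$.

By \eqref{eq:retain} and \eqref{eq:typical}, with probability at least $c$ we then have $D(X_{t+1})\ge\eps$, $\Theta_{t+1}\in\bC_j$ and $\max\{\alpha,\pi_{t+1}(\bC_j)\}\ge\zeta/(4\Gamma)$. Applying \eqref{eq:reach} in period $t+1$ yields $\Pb^m(t\le T_k\le t+\ell\mid\cF_t)\ge c$. Each $k$ thus accounts for at most $C$ periods in expectation. Since $b\le Z_t\le\Gamma e^{-\delta^2k}$, only $k\le\delta^{-2}\log(\Gamma/b)$ can occur. This case contributes at most $C\log(2/b)$.
\end{proof}

For $\theta\in\bC_0$, Lemma~\ref{lem:cont} gives $g^\theta\le g^{\gamma_0}+\eps$. Together with Lemma~\ref{lem:typical}, this shows that for $m$-almost every $\theta$, all $t$ and all $b$,
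\begin{equation}\label{eq:master}
G^\theta(t)\le B\bigl[8\eps+\Pb^\theta(W>a)+\Pb^\theta(Z_t(\bC_0)<b)+\Pb^\theta(t\in\mathcal Q_b)\bigr].
\end{equation}
The main estimate follows from the right choice of $m$.

\begin{theorem}[Tail of the cost of learning]\label{thm:tail}
For every $\eps>0$ there are finite $C$ and $K$ such that, for every prior $\pi_0$ and every $N>0$, TS satisfies
\[
\pi_0\{\theta:M_\eps(\theta)>N\}\le CN^{-1/K}.
\]
One may take $K=1$ if $\alpha>0$, and $K=S$ if $\alpha=0$ and $S<\infty$. In all cases, $\pi_0(\cE^*)=0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
It suffices to treat $M_{9B\eps}$, which is a Borel function by Lemma~\ref{lem:cont}. Fix a cell $\bC_i$, and set
\[
\bC_0=\bC_i\cap\{M_{9B\eps}>N\},\qquad b=\pi_0(\bC_0).
\]
Suppose $b>0$ and take $m=\pi_0(\cdot\mid\bC_0)$. Then $Z_t(\bC_0)=b$ for all $t$.

By Lemma~\ref{lem:walker} and Markov's inequality, $\Pb^\theta(W>a)\le\eps$ on a set of $m$-measure at least $1/2$. Almost everywhere on this set, \eqref{eq:master} gives $N<M_{9B\eps}(\theta)\le B\,\E^\theta|\mathcal Q_b|$. Integrating and using Lemma~\ref{lem:count}, we get $N\le Cb^{-K}$. Summing the resulting bound on $b$ over the $J$ cells proves the inequality. In particular, for almost every $\theta$, $M_{1/k}(\theta)$ is finite for all $k$, and so $G^\theta(t)\to0$.
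\end{proof}

\subsection{Accessible State Spaces}

Theorem~\ref{thm:tail} limits the number of bad periods, but not when they occur. Their timing can be controlled under a two-sided version of the positivity condition on transitions in \cite{ako}. We use it only where stated.

\begin{assumption}\label{as:access}
Given $(x,u)$, the next state is independent of the reward and the signal. It has a density $q^\gamma(y\mid x,u)\in[\kappa,1/\kappa]$ with respect to a probability $\eta$ on $\mathcal X$, for a constant $\kappa>0$.
\end{assumption}

\begin{proposition}[Last bad period]\label{prop:access}
Let $\alpha=0$ and suppose that Assumption~\ref{as:access} holds. For every $\eps>0$ there is $C$ such that, for every prior and all $n\ge2$,
\[
\pi_0\Bigl\{\theta:\sup_{t\ge n}G^\theta(t)>\eps\Bigr\}\le\frac{C\log n}{n}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:access}]
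It suffices to treat the level $7B\kappa^{-5}\eps$. Let $\bC_0$ be the part of one cell on which $\sup_{t\ge n}G^\theta(t)$ exceeds this level. Suppose $b=\pi_0(\bC_0)>0$ and take $m=\pi_0(\cdot\mid\bC_0)$, so that $Z_t\ge Z_t(\bC_0)=b$. Define
\[
\Lambda(\gamma)\coloneqq\int g^{\gamma_0}(x,\mu^\gamma(x))\,\eta(dx),\qquad
I_j(\gamma)\coloneqq\eta\{x:(x,\mu^\gamma(x))\text{ is $j$-informative}\},
\]
and let $\bA_j\coloneqq\{\gamma\in\bC_j:\Lambda(\gamma)>2\eps\}$.

\emph{Step 1: either $\bC_0$ or $\bA_j$ generates information.} Let $v(\gamma,\theta)$ be the discounted value of $\mu^\gamma$ in model $\theta$, with initial law $\eta$. All state distributions are then at most $\eta/\kappa$. Telescoping gives, for every $\gamma$,
\[
|v(\gamma,\gamma_0)-v(\gamma,\gamma_j)|\le B^2\bigl(3\delta+I_j(\gamma)/\kappa\bigr).
\]
Also, $v(\theta,\theta)-v(\gamma,\theta)$ is the expected discounted sum of the gaps $g^\theta$ under $\mu^\gamma$. For $\gamma\in\bC_0$ and $\gamma'\in\bC_j$, this gives
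\begin{gather*}
\Lambda(\gamma')\le v(\gamma_0,\gamma_0)-v(\gamma',\gamma_0),\qquad v(\gamma_0,\gamma_0)\le v(\gamma,\gamma_0)+2B^3\delta,\\
v(\gamma,\gamma_j)\le v(\gamma_j,\gamma_j)\le v(\gamma',\gamma_j)+2B^3\delta .
\end{gather*}
Combining these inequalities yields $\Lambda(\gamma')\le\eps+B^2\bigl(I_j(\gamma)+I_j(\gamma')\bigr)/\kappa$. Hence $I_j\ge\kappa\eps/(2B^2)$ either on all of $\bC_0$ or on all of $\bA_j$.

\emph{Step 2: the state has bounded influence on the posterior.} For $t\ge1$, let $H_t^-$ be $H_t$ without its last state. Given $H_t^-$, the state $X_t$ has $\eta$-density in $[\kappa,1/\kappa]$, and observing it changes the posterior by a factor in $[\kappa^2,\kappa^{-2}]$. So for $f\ge0$, under $\Pb^m$ or any $\Pb^\theta$, the conditional mean $\E[f(X_t,U_t)\mid H_t^-]$ lies within a factor $\kappa^{\pm5}$ of $\iint f(x,\mu^\gamma(x))\,\eta(dx)\,\pi_t(d\gamma)$. For $\theta\in\bC_0$, it follows that
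\begin{gather}
G^\theta(t)\le\eps+\kappa^{-5}\Bigl(2\eps+B\,\E^\theta\sum_j\pi_t(\bA_j)\Bigr),\label{eq:acc1}\\
\Pb^m(t\text{ is $j$-informative}\mid H_t^-)\ge c\min\{\pi_t(\bC_0),\pi_t(\bA_j)\}.\label{eq:acc2}
\end{gather}

\emph{Step 3: the sets $\bA_j$ are eliminated.} Put $\eps'=\eps/J$, and let $\tau_j$ be the first $t$ with $Z_t(\bA_j)<\eps'^2b$. By the maximal inequality, $Z_t(\bA_j)$ returns to $\eps'b$ after $\tau_j$ with probability at most $\eps'$. If it does not, then $\pi_t(\bA_j)\le\eps'$ for all $t\ge\tau_j$.

On $\{\tau_j>n,\,W\le a\}$ we have $Z_t\le Ja$, so the right side of \eqref{eq:acc2} is at least $cb$ for $1\le t\le n$. On the same event, $N_j(n)\le N^*\coloneqq\delta^{-2}\log(a/(\eps'^2b))$. The sum
\[
\sum_{t\ge1}\mathbf 1\{N_j(t)\le N^*\}\,\Pb^m(t\text{ is $j$-informative}\mid H_t^-)
\]
has mean at most $N^*+1$. Markov's inequality gives $\Pb^m(\tau_j>n,\,W\le a)\le C\log(2/b)/(bn)$.

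If $b\ge C'(\log n)/n$ for a large enough constant $C'$, this probability is at most $\eps'$. Then $\sup_{t\ge n}\sum_j\pi_t(\bA_j)\le\eps$ with $\Pb^m$-probability at least $1-3\eps$. By \eqref{eq:acc1}, $\int\sup_{t\ge n}G^\theta(t)\,m(d\theta)\le7B\kappa^{-5}\eps$, which contradicts the definition of $\bC_0$. Hence $b<C'(\log n)/n$, and we sum over the cells.
\end{proof}

\section{Dimension of the Exceptional Set}\label{sec:dim}

We now turn to finite-dimensional models. We write $\dim$ for Hausdorff dimension in the metric $\dist$. Constants in this section may depend on the prior.

\begin{assumption}[Regularity]\label{as:regular}
There are $L,c_0,d>0$ such that $h(\theta,\gamma)\le L\dist(\theta,\gamma)$ and $\pi_0(\Ball(\theta,\varrho))\ge c_0\varrho^d$ for all $\theta,\gamma\in\cP$ and $\varrho\in(0,1]$.
\end{assumption}

This holds on a convex body in $\mathbb R^d$ when the model is smooth with uniformly bounded Fisher information and the prior density is bounded below. No lower bound on the information is needed.

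\subsection{Upper Bounds}

\begin{theorem}[Size of the exceptional set]\label{thm:upper}
Suppose that Assumption~\ref{as:regular} holds. In (a) and (b), let either $\alpha>0$ and $K=1$, or $\alpha=0$ and $K=S<\infty$.
\begin{enumerate}
\item[(a)] For each $\eps>0$, the set $\{\theta:\frac1n\sum_{t<n}G^\theta(t)>\eps\}$ can be covered by $O(n^{d/2-1/K})$ balls of radius $n^{-1/2}$. If $dK>2$, then $\dim\cE\le d-2/K$.
\item[(b)] If $dK\le2$, then $\cE$ is empty.
\item[(c)] If $\alpha=0$ and Assumption~\ref{as:access} holds, then $\dim\cE^*\le\max\{d-2,0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) Let $\Phi_n(\theta)=\frac1n\sum_{t<n}G^\theta(t)$. By Lemma~\ref{lem:cont}, $\Phi_n$ is Lipschitz with constant $C\sqrt n$. Take $\varrho=cn^{-1/2}$ with $c$ small. The ball of radius $\varrho$ around any point of $\{\Phi_n>\eps\}$ then lies in
\[
\{\Phi_n>\eps/2\}\subseteq\{M_{\eps/4}>n\eps/4\}.
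\]
By Theorem~\ref{thm:tail}, this set has prior mass at most $Cn^{-1/K}$. A maximal disjoint family of such balls therefore has at most $Cn^{-1/K}\varrho^{-d}$ members. The concentric balls of radius $3\varrho\le n^{-1/2}$ cover $\{\Phi_n>\eps\}$.

Since $G^\theta\ge0$, every $\theta\in\cE$ satisfies $\Phi_{2^i}(\theta)>\eps$ for some rational $\eps>0$ and infinitely many $i$. For $s>d-2/K$, the series $\sum_i2^{i(d/2-1/K)}2^{-is/2}$ converges. Its tails bound the sums of the $s$th powers of the radii in covers of these points. Hence $\cE$ has zero $s$-dimensional Hausdorff measure.

(b) Fix $\theta$ and $\eps$. Apply Section~\ref{sec:bounds} with $m$ the point mass at $\theta$, and $\bC_0$ a small fixed ball around $\theta$. For large $n$, put $\varrho=\eps/(2L\sqrt{2n})$ and $w=\pi_0(\cdot\mid\Ball(\theta,\varrho))$. Then
\[
Z_t(\bC_0)\ge c_0\varrho^d\int\cL_t^\gamma\,w(d\gamma)\big/\cL_t^\theta .
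\]
The event $\mathbf E=\{\int\cL_t^\gamma\,w(d\gamma)<\cL_t^\theta/2\}$ satisfies $\Pb^w(\mathbf E)\le\Pb^\theta(\mathbf E)/2$. For $t<n$, Lemma~\ref{lem:cont} thus gives $\Pb^\theta(\mathbf E)\le2\TV(\Pb_t^\theta,\Pb_t^w)\le\eps$. Now average \eqref{eq:master} over $t<n$, with $b=c_0\varrho^d/2$. The second part of Lemma~\ref{lem:count} yields
\[
\Phi_n(\theta)\le10B\eps+o\bigl(n^{dK/2-1}\bigr).
\]
Since $dK\le2$ and $\eps$ is arbitrary, $\theta\notin\cE$.

(c) Repeat the proof of (a) with $\Phi_n(\theta)=\max_{n\le t<2n}G^\theta(t)$, using Proposition~\ref{prop:access} in place of Theorem~\ref{thm:tail}. The extra logarithm does not affect the convergence of the series.
\end{proof}

\subsection{Sharpness}

To attain these bounds, we let wrong parameters reproduce the signal distributions of a fractal set of true parameters. The signal then moves the posterior away from the truth at a polynomial rate, although the model is correctly specified.

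Fix integers $d,S\ge1$ with $s\coloneqq d-2/S>0$. Let $\cP=[-3,3]^d$ with the uniform prior, and let $\bA\coloneqq\{\gamma\in\cP:\gamma^{(1)}\ge0\}$, where superscripts denote coordinates. The following lemma is proved in Appendix~\ref{app:cantor}.

\begin{lemma}[Folding onto a fractal]\label{lem:cantor}
There are a compact set $\bF\subseteq[2,3]^d$ with $\dim\bF\ge s$, and a Lipschitz map $f:\cP\to\cP$ equal to the identity on $\bA$, such that for all $\theta\in\bF$ and all small $\varrho$,
\[
\mathrm{Leb}\{\gamma:|f(\gamma)-\theta|\le\varrho\}\ge c\,\varrho^s\exp\bigl(c\sqrt{\log(1/\varrho)}\bigr).
\]
\end{lemma}

\begin{example}[A chain with a misleading signal]\label{ex:chain}
The states are $1,\dots,S$, with $x_0=1$, and there are two controls.
\begin{itemize}
\item \emph{Reset} pays $1/2$ and leads to state $1$.
\item \emph{Advance} in a state $k<S$ pays $1/2-\beta^S/(12S)$ and leads to state $k+1$. In state $S$, it pays a Bernoulli reward with mean $1/2+\gamma^{(1)}/12$ and leads to state $1$.
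\end{itemize}
In every period the DM also observes a signal $O_t\in\{-1,1\}^d$, independent of the reward. Its coordinates are independent and its mean is $\lambda f(\gamma)$. Here $\lambda\in(0,1/6]$ is chosen so that $\lambda f$ is $1$-Lipschitz.
\end{example}

All the Bernoulli probabilities lie in $[1/4,3/4]$ and are Lipschitz in $\gamma$. Assumptions~\ref{as:bellman}, \ref{as:compact} and~\ref{as:regular} therefore hold, with $L$ independent of $S$. If a model without signals is preferred, the signal can be encoded in the size of a small reward perturbation with a fair random sign, after rescaling the rewards.

\begin{theorem}[The bounds are attained]\label{thm:sharp}
In Example~\ref{ex:chain}, suppose that $\alpha=0$, or that $S=1$ and $\alpha\in[0,1)$. Then $\liminf_n\cR^\theta(n)>0$ for every $\theta\in\bF$, and
\[
\dim\cE=d-2/S .
\]
Moreover, for every integer $d\ge1$ there is a model on $[-3,3]^d$ with countably many states that satisfies Assumption~\ref{as:regular} and has $\dim\cE=d$ when $\alpha=0$.
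\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
If $\gamma\notin\bA$, every advance has mean reward below $1/2$, so reset is the only optimal control in each state. Now fix $\theta\in\bF$. Advancing $S$ times from state $1$ and then resetting forever earns at least $B/2+\beta^S/12$. Hence $g^\theta(1,\text{reset})=(1-\beta)(\nu^\theta(1)-B/2)>0$.

\emph{Step 1: the posterior given the signals.} The signals are i.i.d.\ whatever the DM does. Let $\tilde\pi_t$ be the posterior based on $O_0,\dots,O_{t-1}$ alone, and let $a_t=\tilde\pi_t(\bA)<1$. Let $l_t(v)$ be the log-likelihood ratio of the signal mean $\lambda\theta+v$ against $\lambda\theta$. For $|x|\le1/2$, the second derivative of $\log(1\pm x)$ lies in $[-4,-4/9]$. Therefore
\[
\langle\xi_t,v\rangle-2t|v|^2\le l_t(v)\le\langle\xi_t,v\rangle-\tfrac29t|v|^2,
\]
where the score $\xi_t$ is a sum of $t$ bounded, centered, i.i.d.\ vectors. By the law of the iterated logarithm, almost surely $|\xi_t|^2\le Ct\log\log t$ for all large $t$.

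Since $f$ is the identity on $\bA$, a Gaussian integral shows that the likelihood ratio integrates over $\bA$ to at most $t^{-d/2}(\log t)^C$. On $\{|f(\gamma)-\theta|\le t^{-1/2}\}$, the likelihood ratio is at least $(\log t)^{-C}$. By Lemma~\ref{lem:cantor} and $(d-s)/2=1/S$, for large $t$,
\[
a_t\le t^{-1/S}(\log t)^{C}e^{-c\sqrt{\log t}} .
\]
Consequently $\sum_ta_t^S<\infty$ almost surely.

\emph{Step 2: TS may never advance in state $S$.} Given the signals, draw independent samples $\tilde\Theta_t\sim\tilde\pi_t$. Rewards and transitions carry no information until TS first advances in state $S$. Up to and including that period, we may therefore let TS use $\tilde\Theta_t$ whenever it makes a fresh draw.

Let $\mathbf G$ be the event that no $S$ consecutive samples $\tilde\Theta_t$ lie in $\bA$. Given the signals, choose $t_0$ with $\sum_{t\ge t_0}a_t^S\le1/2$. The inequality of arithmetic and geometric means gives $\sum_{t\ge t_0}a_t\cdots a_{t+S-1}\le1/2$. So $\mathbf G$ has conditional probability at least $\frac12\prod_{t<t_0}(1-a_t)>0$, and $\Pb^\theta(\mathbf G)>0$.

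An advance in state $S$ requires $S$ consecutive advances, each prescribed by a sample in $\bA$. Under either hypothesis on $\alpha$, this never happens on $\mathbf G$. On $\mathbf G\cap\{\tilde\Theta_{t-1}\notin\bA,\ \tilde\Theta_t\notin\bA\}$, TS resets in state $1$ in period $t$. Since $\E^\theta a_t\to0$,
\[
\liminf_t\cR^\theta(t)\ge\liminf_tG^\theta(t)\ge g^\theta(1,\text{reset})\,\Pb^\theta(\mathbf G)>0 .
\]
Thus $\bF\subseteq\cE$, and Theorem~\ref{thm:upper} supplies the matching upper bound.

\emph{Step 3: countably many states.} Take the disjoint union of the examples for all $S\ge3$. Add an uninformative initial state that leads to the first state of the $S$th example with probability $2^{2-S}$. The exceptional set contains the set $\bF$ of each example, so its dimension is $\sup_S(d-2/S)=d$.
\end{proof}

With $S=1$, the example satisfies Assumption~\ref{as:access}, so all four rows of the classification are sharp. It also follows that, when $\alpha>0$ or $S<\infty$, no exponent larger than $1/K$ is valid in Theorem~\ref{thm:tail} for all models and all $\eps$.

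\section{Removing the Exceptional Set}\label{sec:repair}

The constant in Theorem~\ref{thm:tail} does not depend on the prior. We exploit this by placing extra mass on the parameters where TS does worst. The construction is in the spirit of least favorable priors \cite{wald} and of the countable mixtures used for prediction in \cite{ryabko}. Here a change of prior also changes the policy, so a fixed point is needed. Assumptions~\ref{as:access} and~\ref{as:regular} are not used.

\begin{lemma}[Continuity in the prior]\label{lem:prior}
For fixed $\theta$ and $t$, the expected gap $G^\theta(t)$ of TS is continuous in the prior with respect to total variation.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
At a given history of length $s$, the posteriors from two priors $\pi$ and $\pi'$ differ in total variation by at most $\int\cL_s^\gamma\,|\pi-\pi'|(d\gamma)\big/\int\cL_s^\gamma\,\pi(d\gamma)$. Run TS with prior $\pi$ under $\Pb^\theta$, and divide the numerator and denominator by $\cL_s^\theta$. The numerator then has mean at most $|\pi-\pi'|(\cP)$, and the denominator is almost surely positive. The distance between the posteriors thus tends to zero in mean as $\pi'\to\pi$. We can therefore couple the two versions of TS so that they agree through period $t$ with probability tending to one.
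\end{proof}

\begin{theorem}[A prior with no exceptional parameters]\label{thm:repair}
Let $\pi_0$ be any prior, let $\alpha\in[0,1)$ and $\chi\in(0,1)$, and let $\psi(n)$ increase to infinity. There is a probability $w$, concentrated on a countable set, such that TS with prior $(1-\chi)\pi_0+\chi w$ satisfies, for every $\eps>0$,
\[
\sup_{\theta\in\cP}\#\{t<n:\cR^\theta(t)>\eps\}=O(\psi(n)).
\]
In particular, if $\psi(n)=o(n)$, then $\cE$ is empty.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
By Theorem~\ref{thm:tail}, there are numbers $N_k$ such that every prior $\pi$ satisfies $\pi\{M_{1/k}>N_k\}<\chi2^{-k}$, where $M_{1/k}$ refers to TS with prior $\pi$. Choose $n_1<n_2<\cdots$ with $\psi(n_k)\ge N_{k+1}+1$. For TS with prior $\pi$, put
\[
\Psi_k(\theta,\pi)\coloneqq\sum_{t<n_k}\bigl(G^\theta(t)-1/k\bigr)_+ .
\]
By Lemma~\ref{lem:cont} and compactness, there is a finite set $\cP_k\subseteq\cP$ such that $\sup_\cP\Psi_k(\cdot,\pi)\le\max_{\cP_k}\Psi_k(\cdot,\pi)+1$ for every $\pi$.

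Let $\Sigma$ be the product over $k\ge1$ of the simplices of probabilities $w_k$ on $\cP_k$. To a point of $\Sigma$ associate the prior
\[
\pi=(1-\chi)\pi_0+\chi\sum_k2^{-k}w_k,
\]
which depends continuously on the point in total variation. Map the point to the set of all $(w_k')\in\Sigma$ such that each $w_k'$ is concentrated on the maximizers of $\Psi_k(\cdot,\pi)$ in $\cP_k$. This correspondence has nonempty convex values, and its graph is closed by Lemma~\ref{lem:prior}. By the Kakutani--Fan--Glicksberg theorem \cite{glicksberg}, any such correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point.

At a fixed point, the maximizers in $\cP_k$ have $\pi$-mass at least $\chi2^{-k}$. One of them therefore satisfies $M_{1/k}\le N_k$, and so $\sup_\cP\Psi_k(\cdot,\pi)\le N_k+1$ for every $k$. If $1/k\le\eps$ and $n_{k-1}<n\le n_k$, then for all $\theta$,
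\[
\sum_{t<n}\bigl(G^\theta(t)-\eps\bigr)_+\le N_k+1\le\psi(n).
\]
By \eqref{eq:RG}, at most $(\psi(n)+B^2)/\eps$ periods $t<n$ have $\cR^\theta(t)>2B\eps$.
\end{proof}

\section{Concluding Remarks and Discussion}

TS needs neither identifiability nor recurrence to be ADO at almost every parameter. The chain structure governs how large the remaining set can be. With a fresh draw in every period, refuting a wrong parameter may take $S$ favorable draws in a row, and the worst-case codimension is $2/S$. Accessibility, or any fixed chance of keeping the sample, reduces this to one draw and gives codimension two. Exceptional parameters matter even though they have probability zero. By Lemma~\ref{lem:cont}, regret of order $n$ at one parameter implies the same throughout a ball of radius of order $n^{-1/2}$.

Three questions remain open. First, without Assumption~\ref{as:access} our dimension bounds concern the average residual regret, and we do not know whether they extend to $\cE^*$ when the state space is finite. Second, the extremal models are Lipschitz, and the largest dimension may be smaller for infinitely differentiable or analytic models. Third, the prior in Theorem~\ref{thm:repair} comes from a fixed-point argument, and an explicit construction would be useful.

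\appendix
\section*{Appendix}

\section{Construction of the Folding Map}\label{app:cantor}

\begin{proof}[Proof of Lemma \ref{lem:cantor}]
For $k\ge1$, put $e_k=2^{-k}(1+1/k)$ and $l_k=2^{-kd/s}e^{-\sqrt k}$. Since $s<d$,
\[
e_k-\sum_{i>k}e_i\ge\frac{2^{-k}}{k(k+1)},\qquad l_k-\sum_{i>k}l_i\ge c\,l_k .
\]
For $\omega\in\{0,1\}^{\mathbb N}$, define
\[
x(\omega)=-3+\sum_k\omega_ke_k\in[-3,-1],\qquad y(\omega)=2+\sum_k\omega_kl_k\in[2,3].
\]
If two sequences first differ in digit $k$, their $x$-values differ by at least $2^{-k}/(k(k+1))$. Their $y$-values differ by at least $cl_k$ and at most $2l_k$. Hence $x(\omega)\mapsto y(\omega)$ is well defined and Lipschitz.

Let $\bF'$ and $\bF$ be the $d$-fold products of the ranges of $x$ and $y$. Define $f:\bF'\to\bF$ by applying this map in each coordinate, and let $f$ be the identity on $\bA$. The sets $\bF'$ and $\bA$ are at distance at least one, so $f$ is Lipschitz on their union. Extend each coordinate of $f$ to a Lipschitz function on $\cP$, and truncate it to $[-3,3]$.

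Fix the first $k$ digits. The corresponding $x$-values form the decreasing intersection, over $n>k$, of unions of $2^{n-k}$ disjoint intervals of length $\sum_{i>n}e_i\sim2^{-n}$. They therefore have Lebesgue measure $2^{-k}$.

Given $\theta\in\bF$ and small $\varrho$, let $k$ be the least integer with $\sqrt d\,l_k\le\varrho$. Then $l_k\ge c\varrho$ and $k\ge c\log(1/\varrho)$. Consider the points of $\bF'$ whose first $k$ digits agree with those of $\theta$ in every coordinate. They are mapped to within $\varrho$ of $\theta$, and their measure is
\[
2^{-kd}=l_k^s\,e^{s\sqrt k}\ge c\,\varrho^s\exp\bigl(c\sqrt{\log(1/\varrho)}\bigr).
\]

Finally, equip $\bF$ with the law of independent fair digits. A set with diameter in $[cl_{k+1},cl_k)$ meets at most one cylinder of depth $k$. For each $s'<s$, its mass is thus at most $2^{-kd}\le C_{s'}l_{k+1}^{s'}$. In any cover of $\bF$ by small sets, the $s'$th powers of the diameters therefore sum to at least a positive constant. Hence $\dim\bF\ge s$.
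\end{proof}

\end{document}
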